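\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\est}{\wh\theta}
\newcommand{\Vpp}{\wh V_{\mathrm{pp}}}
\newcommand{\Ipp}{\wh I_{\mathrm{pp}}}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\convp}{\overset{p}{\to}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sate}{SATE}

\title{The Price of Design-Based Inference in\\ Finely Stratified Survey Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study survey experiments that sample one unit from each group of $K$ eligible units, then match the sampled units into pairs and randomize treatment. Cytrynbaum (2026) gives a confidence interval for the average effect in the eligible pool under an iid model and leaves a design-based theory open. We show that for fixed populations with bounded outcomes, the coverage of this interval can tend to zero. The estimator can also have a non-normal limit, even under optimal matching. We then determine the cost of inference that is valid for all such populations without knowledge of the rule that formed the pairs. On finitely supported iid data, randomly matched within strata and with a common symmetric residual law in the two arms, every conservative variance estimator must be asymptotically at least $3/2$ times the existing one, and every valid $95\%$ interval must be at least $22\%$ longer. A simple estimator attains $3/2$, and an interval that is $23\%$ longer is valid. By contrast, the cost can be made arbitrarily small under Cytrynbaum's matching algorithm if the covariates have a bounded density on a cube and the conditional effect is H\"older with exponent above $1/2$.
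\end{abstract}

\section{Introduction}

One attraction of a randomized experiment is that its standard errors can be justified by the randomization alone. In a matched pairs experiment, the usual variance estimator is conservative for every fixed set of potential outcomes. The analyst does not need to know how the pairs were formed, or whether they were formed well.

Many experiments have an earlier random stage. Participants are drawn from a larger eligible pool by stratified sampling, and only then matched for treatment assignment. Cytrynbaum (2026) develops a general theory of these finely stratified survey experiments. For the average effect in the eligible pool, the $\sate$, he proves a central limit theorem and shows that a pairs-of-pairs variance estimator gives valid intervals. These results treat the pool as an iid sample from a fixed law. His appendix describes the limit theorem as quasi design-based and leaves a fully design-based version open. Without the sampling stage, such a theory is available (Bai et al., 2026).

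We show that the two-stage results do not extend, and we measure the cost of restoring validity. The difficulty is that the pairs depend on which units were sampled. Re-matching can therefore hide the sampling error from the analyst, and it can make the assignment variance depend on that error. For sampling rate $1/K$ and bounded outcomes, our contributions are as follows.

\begin{enumerate}
\item In Section~\ref{sec:examples}, we construct populations on which the existing interval has coverage tending to zero. The covariates are iid uniform and both stages use the basic version of Cytrynbaum's algorithm. Under optimal matching, we give examples with arbitrarily low coverage and with a non-normal limit.

\item In Section~\ref{sec:lower}, we prove a lower bound for all procedures that are valid however the sample was re-matched. On discrete iid data with a common symmetric residual law, they must inflate the variance by a factor of $3/2$. We also find the exact inflation for asymmetric residuals and every assignment propensity $a/k$. It is positive precisely when some arm has one unit per group.

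\item In Section~\ref{sec:inference}, we construct a variance estimator and intervals that are asymptotically valid for every population and every re-matching rule. The estimator attains the factor $3/2$ on discrete data. With continuous covariates, close matches and a sufficiently smooth conditional effect, it has the same limit as the existing estimator.
\end{enumerate}

Section~\ref{sec:practice} draws recommendations for practice. All proofs are in the appendix.

\subsection{Related Literature}

Design-based variance estimation for one-stage finely stratified experiments is studied by Imai (2008), Fogarty (2018) and Bai et al.\ (2026). The pairs-of-pairs construction is due to Abadie and Imbens (2008). Yang et al.\ (2023) and Tian et al.\ (2026) give design-based theories for survey experiments, in which any strata are fixed before sampling. In the survey literature, a second phase that depends on the realized first phase is called non-invariant (Beaumont and Haziza, 2016). Chen and Rao (2007) give conditions for asymptotic normality in two-phase designs. We are not aware of earlier lower bounds on the cost of re-matching.

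Several ingredients come from elsewhere. Proschan and Hunsberger (1995) showed that letting a second-stage variance depend on a first-stage error inflates the size of a test. Our critical value is a two-look boundary of the kind in O'Brien and Fleming (1979). Bounding unidentified covariances by extremal couplings follows Aronow et al.\ (2014), and the couplings we need are those studied under the name complete mixability (Wang and Wang, 2011). Our variance estimator is related to two-way clustering (Cameron et al., 2011). Xu and Yap (2024) show that two-way clustering can be anticonservative in design-based settings, while the sum of the two one-way estimators is conservative. In our discrete setting that sum inflates the variance by a factor of $2$.

\section{Setting and Designs}\label{sec:setting}

A \emph{population} consists of $n$ units with fixed covariates $\psi_i\in\mathbb R^v$ and fixed potential outcomes $Y_i(0),Y_i(1)\in[-1,1]$. Write $\tau_i=Y_i(1)-Y_i(0)$ and $\bar Y_i=(Y_i(1)+Y_i(0))/2$. The target is $\sate=n^{-1}\sum_i\tau_i$. Fix $K\ge2$, and suppose the experiment size $N=n/K$ is even.

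\begin{defn}[Design]
A design is a partition of the units into $N$ \emph{sampling groups} of size $K$, together with a \emph{re-matching rule}. One unit is drawn uniformly from each sampling group, independently, giving indicators $T_i$. The rule maps $T=(T_i)_{i=1}^n$, and possibly independent randomness, to a pairing of the sampled units. Independent fair coins then choose the treated unit ($D_i=1$) in each pair.
\end{defn}

For a collection $\mathcal G$ of groups with centroids $\bar\psi_g$, let $F(\mathcal G)=n^{-1}\sum_{g\in\mathcal G}\sum_{i\in g}|\psi_i-\bar\psi_g|^2$. The locally randomized designs of Cytrynbaum (2026) with propensities $1/K$ and $1/2$ are those with \emph{tight matching}, meaning $F=o_p(1)$ at both stages. His algorithm gives $F=O(n^{-2/(v+1)})$ at both stages for bounded covariates. If the sampling groups are themselves random, we condition on them.

\medskip
\textbf{Estimation.} Let $H_i=4D_i-2$, so that the difference in means is $\est=N^{-1}\sum_iT_iH_iY_i$. Since $H_iY_i=\tau_i+H_i\bar Y_i$,
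\[
\sqrt N(\est-\sate)=B_n+C_n,\qquad B_n=\frac1{\sqrt N}\sum_i\Big(T_i-\frac1K\Big)\tau_i,\qquad C_n=\frac1{\sqrt N}\sum_iT_iH_i\bar Y_i .
\]
Let $\F$ be generated by $T$ and the pairs. The sampling and assignment variances are
\[
V_s=\var(B_n)=\frac1n\sum_{\text{groups }g}\ \sum_{i\in g}(\tau_i-\bar\tau_g)^2,\qquad
V_a=\var(C_n\mid\F)=\frac4N\sum_{\text{pairs }\{i,j\}}(\bar Y_i-\bar Y_j)^2 .
\]
Thus $N\var(\est)=V_s+E[V_a]$. We scale by $N$ throughout, whereas Cytrynbaum scales by $n$.

\medskip
\textbf{The Existing Interval.} Let $\est_g$ be the treated minus the control outcome in pair $g$. Match the pairs into couples with nearby centroids, and set
\[
\Vpp=\frac4N\sum_{\text{couples }\{g,g'\}}(\est_g-\est_{g'})^2,\qquad \Ipp=\Big[\est\pm z_\alpha\sqrt{\Vpp/N}\Big],
\]
where $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Suppose the units are iid from a fixed law $P$, and write $m_d(\psi)=E[Y(d)\mid\psi]$ and $\sigma_d^2(\psi)=\var(Y(d)\mid\psi)$. Cytrynbaum (2026, Section 6) proves that under tight matching, $\Ipp$ has limiting coverage at least $1-\alpha$ and
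\[
\Vpp\convp V_0\equiv 2E[\sigma_1^2(\psi)+\sigma_0^2(\psi)] .
\]

\textbf{Design-Based Guarantees.} A procedure may use all $n$ covariates, the sampling groups, $T$, the realized pairs, the treatments and the observed outcomes. Like $\Ipp$, and like the standard one-stage procedures, it is not told the rule that produced the pairs.

\begin{defn}\label{def:valid}
A variance estimator $\wh V$ is \emph{conservative} if $\sup P(\wh V<V_s+V_a-\epsilon)\to0$ for each $\epsilon>0$. An interval $\wh I$ is \emph{valid} if $\liminf_n\inf P(\sate\in\wh I)\ge1-\alpha$. The supremum and infimum are over all populations and designs of size $n$.
\end{defn}

We measure the cost of these guarantees by comparing with $V_0$ in two iid benchmarks. In both, outcomes lie in $[-1,1]$ and the matching does not use them.

\medskip
\emph{Discrete benchmark.} The law $P$ has finite support and $V_0>0$. Given $\psi=x$, the residuals $Y(d)-m_d(x)$ have the same law $\mu_x$ for $d=0,1$, as when effects are constant within strata. Sampling groups and pairs are formed uniformly at random within the strata $\{i:\psi_i=x\}$. To allow this, fewer than $2K$ units are first removed from each stratum, and these form one extra stratum.

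\medskip
\emph{Continuous benchmark.} The covariate has a bounded density on $[0,1]^v$, and $m_1-m_0$ is H\"older with exponent $\eta\in(1/2,1]$. Both stages satisfy $F=O_p(n^{-2/(v+1)})$. This covers Cytrynbaum's algorithm, and hence also optimal matching.

\section{Failure of the Existing Guarantees}\label{sec:examples}

The basic version of Cytrynbaum's algorithm is \emph{spatial sorting}. To form $G$ groups, it rescales the covariates to $[0,1]^v$ and lays down a grid with $\lfloor(G/\max\{v-1,1\})^{1/(v+1)}\rfloor$ cells per side. It orders the units cell by cell, breaking ties at random, and groups consecutive units. By \emph{optimal matching} we mean minimizing the sum of squared Euclidean distances within pairs.

\begin{thm}[Counterexamples]\label{thm:examples}
Let the couples in $\Vpp$ be formed by optimal matching of centroids. Each design below has tight matching.
\begin{enumerate}
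\item[(a)] Fix any $K\ge2$ and $v\ge1$. Let the $\psi_i$ be iid uniform on $[0,1]^v$, and use spatial sorting at both stages. There are functions $f_n$ with values $\pm1$ such that, if $Y_i(1)=-Y_i(0)=f_n(\psi_i)/2$, then $P(\sate\in\Ipp\mid\psi_{1:n})\convp0$.
\item[(b)] Let $K=2$ and use optimal matching at both stages. For each multiple $m$ of $4$, there is a sequence of populations in dimension $m+1$ with $N\var(\est)=1$ and $\Vpp\le16/m$ for every realization. The limiting coverage of $\Ipp$ is at most $2\Phi(4z_\alpha/\sqrt m)-1$.
\item[(c)] Let $K=2$ and use optimal matching at both stages. There is a sequence of populations in dimension $2$ for which
\[
\sqrt N(\est-\sate)\Rightarrow Z_1+\sqrt2\,\one\{Z_1>0\}Z_2,
\]
where $Z_1,Z_2$ are independent standard normals. This limit is not normal.
\end{enumerate}
\end{thm}

In (a) and (b), treatment effects differ within sampling groups, but re-matching brings together units with equal effects. The variance estimator then misses the sampling error. In (c), the sign of the sampling error decides which of two pairings is optimal. None of this contradicts Cytrynbaum's theorems, which hold the law of the data fixed as $n$ grows.

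\section{Lower Bounds}\label{sec:lower}

One might hope that a better procedure could detect such populations and lose nothing on iid data. Our main result rules this out. For a standard Brownian motion $W$, define $\kappa_\alpha$ by
\[
P\big(\max\{|W_{1/3}|,|W_1|\}>\kappa_\alpha\big)=\alpha .
\]
A union bound gives $z_{0.05}\le\kappa_{0.05}\le1.967$.

\begin{thm}[Price of Validity]\label{thm:lower}
Consider the discrete benchmark with each $\mu_x$ symmetric about zero.
\begin{enumerate}
\item[(a)] If $\wh V$ is conservative and $\wh V\le\bar V+o_p(1)$ in the benchmark, then $\bar V\ge\frac32V_0$.
\item[(b)] If $\wh I$ is valid and its half-length is at most $(\ell+o_p(1))/\sqrt N$ in the benchmark, then $\ell\ge z_\alpha\sqrt{3V_0/2}$.
\item[(c)] If in addition $\wh I$ is centered at $\est$, then $\ell\ge\kappa_\alpha\sqrt{3V_0/2}$.
\end{enumerate}
These bounds hold even if the guarantees are required only for designs in which all but a bounded number of groups and pairs match exactly on $\psi$.
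\end{thm}

Section~\ref{sec:inference} shows that (a) is sharp, and that (c) is sharp for $\alpha\le0.1$. At the $95\%$ level, the smallest possible ratio of limiting lengths to $\Ipp$ therefore lies between $1.224$ and $1.230$.

\medskip
\textbf{Intuition.} Suppose that outcomes in the benchmark are fair $\pm1$ coins, so $V_0=4$. Consider a population with equal shares of the four types $(Y(1),Y(0))\in\{\pm1\}^2$, with effects summing to zero in every sampling group. Then $V_s=2$. After sampling, pair each type with its negative as far as possible. Then $V_a\approx4$, so the total variance is $6$.

Yet each pair reveals each of the four possible outcome patterns with frequency $1/4$, just as in the benchmark. The sampling error is carried entirely by the $O_p(\sqrt N)$ units left without an opposite partner. To the analyst, these units look like a small change in the treatment effect.

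\begin{remark}[Scope]
The theorem uses the fact that the procedure does not know the re-matching rule. This is the relevant case when pairs were formed by judgment, or from baseline information missing from the analysis file. In one-stage experiments such ignorance is harmless. The theorem does not cover procedures tailored to one known rule.
\end{remark}

\subsection{Extensions}

Now let the rule form groups of a fixed size $k$, with $a$ units in each treated by complete randomization, $0<a<k$. Put $p=a/k$, $H_i=(D_i-p)/(p(1-p))$ and $\bar Y_i=(1-p)Y_i(1)+pY_i(0)$. The decomposition into $B_n$ and $C_n$ is unchanged, and we keep the definitions $V_s=\var(B_n)$ and $V_a=\var(C_n\mid\F)$. Cytrynbaum's estimators now converge to $V_0=E[\sigma_1^2(\psi)/p+\sigma_0^2(\psi)/(1-p)]$. In the discrete benchmark, replace $2K$ by $kK$. For a law $\mu$, define
\[
\gamma_k(\mu)=\var(\mu)-\frac1k\min\var(\xi_1+\dots+\xi_k),
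\]
where the minimum is over all joint laws with marginals $\mu$.

\begin{thm}[General Propensities]\label{thm:general}
In the discrete benchmark, without any symmetry assumption, the smallest constant probability limit of a conservative variance estimator is
\[
V^\sharp=V_0+\big(\one\{a=1\}+\one\{k-a=1\}\big)\,E[\gamma_k(\mu_\psi)] .
\]
\end{thm}

Coupling two coordinates in opposite order shows that $\gamma_k(\mu)>0$ unless $\mu$ is degenerate. So there is a cost exactly when an arm has one unit per group. For pairs and binary outcomes with success probability $\rho\le1/2$, we get $V^\sharp/V_0=1+\rho/(2(1-\rho))$. For $p=1/3$ and outcomes uniform on three points, the ratio is $11/9$.

\section{Inference Methods}\label{sec:inference}

We return to matched pairs. Before sampling, partition the sampling groups into at most $R$ \emph{regions}. Partition each region into \emph{blocks} of at most $L$ sampling groups. Regions are used to center the outcomes, and blocks serve as clusters.

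For a region $r$ containing $N_r$ sampling groups, let
\[
\wh m_r(d)=\frac2{N_r}\sum_{i\in r}T_i\one\{D_i=d\}Y_i,\qquad \wh e_i=Y_i-\wh m_r(D_i)\quad(i\in r,\ T_i=1).
\]
Call a pair \emph{split} if its members lie in different blocks. Let $\chi$ be the number of pairs whose members lie in different regions, divided by $N$. Define
\begin{align*}
\wh V_0&=\frac4N\sum_iT_i\wh e_i^{\,2}, & \wh V_1&=\frac1N\sum_{\text{blocks }b}\Big(\sum_{i\in b}T_iH_i\wh e_i\Big)^2,\\
\wh U&=\frac2N\sum_{\text{split }\{i,j\}}(\wh e_i-\wh e_j)^2, & \wh S&=\frac2N\sum_{\text{split }\{i,j\}}(\wh e_i+\wh e_j)^2 .
\end{align*}
Our variance estimator is
\[
\wh V=\wh V_1+\wh U+64\chi .
\]
Apart from the boundary term $64\chi$, it clusters by block and adds one half of the usual paired variance estimator, computed over the split pairs only.

\medskip
\textbf{Confidence Intervals.} By Theorem~\ref{thm:examples}(c), we cannot rely on a normal limit. We therefore widen the interval when the data suggest that re-matching has changed the assignment variance. Let
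\[
\wh\Delta_1=|\wh V_1-\wh V_0|+\wh U+\wh S+64\chi,\qquad \wh\Delta_2=(\wh U-\wh S)_++64\chi .
\]
Fix $\beta\in(0,\alpha)$ and set $\wh I_j=[\est\pm\wh\ell_j/\sqrt N]$, where
\begin{align*}
\wh\ell_1&=z_{\alpha-\beta}\,\wh V_0^{1/2}+\big(2\log(1/\beta)\,\wh\Delta_1\big)^{1/2}+\beta,\\
\wh\ell_2&=\kappa_{\alpha-\beta}\,(3\wh V_0/2)^{1/2}+\big(2\log(1/\beta)\,\wh\Delta_2\big)^{1/2}+\beta .
\end{align*}

\begin{thm}[Validity]\label{thm:valid}
Suppose $LR/N\to0$. Then $\wh V$ is conservative and $\wh I_1$ is valid. If $L=1$ and $\alpha\le0.1$, then $\wh I_2$ is also valid.
\end{thm}

This result places no condition on match quality, which affects only the length of the intervals. To choose regions and blocks, locate each sampling group at the covariate of its lowest-labelled member.

For covariates in a finite set, use one region per value and $L=1$. For covariates in $[0,1]^v$, let $M_2=\lceil n^{1/(v+1)}/\log^2n\rceil$ and $M_1=M_2\lceil\log n\rceil$. Use grid cubes of side $1/M_2$ as regions and grid cubes of side $1/M_1$ as blocks. Subdivide any block with more than $L=\lceil nM_1^{-v}\sqrt{\log n}\rceil$ groups. In both cases $LR/N\to0$.

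\begin{thm}[Length]\label{thm:length}
With these choices, the following hold.
\begin{enumerate}
\item[(a)] In the discrete benchmark, $\wh V\convp\frac32V_0$ and $\wh\ell_2\convp\kappa_{\alpha-\beta}\sqrt{3V_0/2}+\beta$.
\item[(b)] In the continuous benchmark, $\wh V\convp V_0$ and $\wh\ell_1\convp z_{\alpha-\beta}\sqrt{V_0}+\beta$.
\end{enumerate}
\end{thm}

Taking $\beta$ small in (a) gives the sharpness claimed after Theorem~\ref{thm:lower}. In (b), it brings the limiting length arbitrarily close to that of $\Ipp$.

The two cases differ because close matches on a continuous covariate show the analyst that almost every pair stayed within a small, predetermined block. Each block then carries its own sampling error, and comparing blocks reveals its size. Exact matches on a discrete covariate give no such evidence. We do not know whether the condition $\eta>1/2$ is needed.

\section{Recommendations for Practice}\label{sec:practice}

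The simplest protection is at the design stage. If all covariates are available in advance, one can pair the sampling groups, and couple those pairs, before drawing the sample. The $\est_g$ are then independent, so $E[\Vpp]\ge N\var(\est)$ for every population by the usual collapsed-strata calculation.

If units are re-matched after sampling, $\Ipp$ should be viewed as a model-based interval. The methods of Section~\ref{sec:inference} restore a design-based guarantee in large samples. With continuous covariates and close matches, $\wh I_1$ is the natural choice, and with discrete covariates $\wh I_2$ is. Researchers who plan to match on information that will not be recorded should consider quadruples with two treated units. By Theorem~\ref{thm:general}, this removes the variance inflation in the discrete benchmark.

\begin{thebibliography}{99}\small
\bibitem{ai} Abadie, A. and G. Imbens (2008). Estimation of the conditional variance in paired experiments. \emph{Annales d'\'Economie et de Statistique} 91/92.
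\bibitem{agl} Aronow, P., D. Green and D. Lee (2014). Sharp bounds on the variance in randomized experiments. \emph{Annals of Statistics} 42.
\bibitem{bai} Bai, Y., X. Huang, J. Romano, A. Shaikh and M. Tabord-Meehan (2026). Graph-Laplacian variance estimators for finely stratified experiments. arXiv:2608.10177.
\bibitem{bh} Beaumont, J.-F. and D. Haziza (2016). A note on the concept of invariance in two-phase sampling designs. \emph{Survey Methodology} 42.
\bibitem{cgm} Cameron, A., J. Gelbach and D. Miller (2011). Robust inference with multiway clustering. \emph{Journal of Business \& Economic Statistics} 29.
\bibitem{cr} Chen, J. and J. N. K. Rao (2007). Asymptotic normality under two-phase sampling designs. \emph{Statistica Sinica} 17.
\bibitem{cgs} Chen, L., L. Goldstein and Q.-M. Shao (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\bibitem{c} Cytrynbaum, M. (2026). Fine stratification of survey experiments. arXiv:2111.08157, first version 2021.
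\bibitem{f} Fogarty, C. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{Journal of the Royal Statistical Society B} 80.
\bibitem{i} Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. \emph{Statistics in Medicine} 27.
\bibitem{of} O'Brien, P. and T. Fleming (1979). A multiple testing procedure for clinical trials. \emph{Biometrics} 35.
\bibitem{ph} Proschan, M. and S. Hunsberger (1995). Designed extension of studies based on conditional power. \emph{Biometrics} 51.
\bibitem{t} Tian, P., J. Ren and Y. Ma (2026). Balancing covariates in survey experiments. arXiv:2602.07390.
\bibitem{ww} Wang, B. and R. Wang (2011). The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis} 102.
\bibitem{xy} Xu, R. and L. Yap (2024). Clustering with potential multidimensionality: inference and practice. Working paper.
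\bibitem{y} Yang, Z., T. Qu and X. Li (2023). Rejective sampling, rerandomization, and regression adjustment in survey experiments. \emph{Journal of the American Statistical Association} 118.
\end{thebibliography}

\appendix
\section{Proofs}

We write $\lesssim$ for inequality up to a constant that does not depend on $n$.

\subsection{Normal Approximation}

\begin{lem}\label{lem:normal}
On an enlarged probability space there are standard normals $Z_1,Z_2$, with $Z_2$ independent of $(\F,Z_1)$, such that
\[
E\big|B_n-\sqrt{V_s}Z_1\big|+E\big|C_n-\sqrt{V_a}Z_2\big|\lesssim N^{-1/2}
\]
uniformly over populations and designs.
\end{lem}

\begin{proof}
Let $\xi_j$ be independent and centered, with total variance $\sigma^2>0$. The $L^1$ Berry--Esseen theorem bounds the Wasserstein distance between $\sum_j\xi_j$ and $\mathcal N(0,\sigma^2)$ by a constant times $\sigma^{-2}\sum_jE|\xi_j|^3$ (Chen et al., 2011, Chapter 4). If $|\xi_j|\le b$, this is $\lesssim b$. The case $\sigma=0$ is trivial. Apply the bound to $B_n$, and to $C_n$ given $\F$. Let $Z_1$ and $Z_2$ be the corresponding quantile couplings, breaking atoms with independent uniforms.
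\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Throughout, $N$ is a multiple of $4$.

(a) Let $m_T$ and $m_D$ be the numbers of cells per side at the sampling and assignment stages. Then $m_T/m_D\to1+\varrho$, where $\varrho=2^{1/(v+1)}-1\in(0,1/2)$. Set $f_n(\psi)=(-1)^{\lfloor m_D\psi^{(1)}\rfloor}$, which is constant on $m_D$ stripes. Here $\bar Y_i=0$, so $C_n=0$ and $\est_g$ is the average of $\tau_i$ over pair $g$.

At either stage, rescaling moves the grid lines by $O_p(1/n)$. For the second stage this holds because the probability that none of $j$ given units is sampled is at most $e^{-j/K}$. Hence rescaling changes the cell of $o_p(n)$ units.

We first bound $V_s$ from below. Of any two consecutive numbers $jm_T/m_D$, at least one is at distance $\varrho/3$ or more from the integers, for large $n$. So a fixed positive fraction of the sampling cells are cut by a stripe edge into two parts, each of relative volume at least $\varrho/3-o_p(1)$. Expected cell counts grow polynomially in $n$. By Chernoff's bound, with probability tending to one all cells have comparable counts, and each of these cut cells has a share at least $\varrho/4$ of each sign. Units are ordered at random within cells, so a group inside such a cell contains both signs with probability bounded below. The orders are independent across cells. Chebyshev's inequality gives $P(V_s\ge c)\to1$ for some $c>0$.

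Next we show $\Vpp\convp0$. At most $m_D^v=o(N)$ pairs cross cells, so all but $o_p(N)$ pairs lie within one stripe. It suffices to show that only $o_p(N)$ couples of such pairs join different stripes. For $v=1$, optimal matching is by sorting, and at most $m_D$ couples do so.

For $v\ge2$, any $j\ge2$ points of the cube include two at distance $\lesssim j^{-1/v}$. Repeatedly removing the closest two shows that the optimal cost is $\lesssim\sum_{j\le N}j^{-2/v}=o(N/m_D^2)$. So for some $\delta_n\to0$, all but $o(N)$ couples have centroids within $\delta_n/m_D$ of each other. If such a couple joins different stripes, one of its units is within $\delta_n/m_D$ of a stripe edge. There are $o_p(n)$ such units. Thus $\Vpp\convp0$, and Lemma~\ref{lem:normal} shows that the unconditional coverage tends to zero. Markov's inequality gives the conditional statement.

(b) Let $b_1,\dots,b_m$ be the standard basis of $\mathbb R^m$. Take $N/m$ distinct centers $x_l\in(0,1)^{m+1}$. Around each, place a cluster of $2m$ units at $x_l+\epsilon(b_j,\tau/2)$, for $j\le m$ and $\tau=\pm1$, with $Y(1)=-Y(0)=\tau/2$. Choose $\epsilon=\epsilon_n\to0$ so small that none of the three optimal matchings joins different clusters.

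Units with the same $j$ are at squared distance $\epsilon^2$, and all others at $2\epsilon^2$ or more. So the sampling groups join units with the same $j$, and the sampled effects are iid signs. Hence $V_s=1$ and $V_a=0$.

Two sampled units in a cluster are at squared distance $2\epsilon^2$ if their signs agree, and $3\epsilon^2$ otherwise. So each cluster has at most one mixed pair. Centroids of pairs in a cluster are at squared distance $\epsilon^2\{1+(\est_g-\est_{g'})^2/4\}$. The optimal couples therefore minimize $\sum(\est_g-\est_{g'})^2$. Sorting by $\est_g$ makes this sum at most $4$ in each cluster, so $\Vpp\le16/m$. The coverage bound follows from the central limit theorem.

(c) For $j=1,\dots,N$ and $\tau=\pm1$, place a unit with effect $\tau$ on the unit circle at angle $2\pi j/N+(-1)^j\tau\epsilon$. Give the units at sites $j=2l-1$ and $j=2l$ the level $\bar Y=(-1)^l/2$. For $\epsilon=\epsilon_n$ small enough, the sampling groups are the sites, and the sampled effects $\tau_j$ are iid signs. Moreover, the optimal pairing is one of the two that are optimal at $\epsilon=0$: either $\{2l-1,2l\}$ for all $l$, or $\{2l,2l+1\}$ for all $l$, with indices modulo $N$.

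The angular gaps are $2\pi/N+\epsilon(\tau_{2l-1}+\tau_{2l})$ in the first pairing and $2\pi/N-\epsilon(\tau_{2l}+\tau_{2l+1})$ in the second. The first cost minus the second is
\[
4\epsilon\sin(2\pi/N)\sum_j\tau_j+O(N\epsilon^2).
\]
For small $\epsilon$, the first pairing is thus chosen when $B_n<0$, giving $V_a=0$. The second is chosen when $B_n>0$, giving $V_a=2$. Lemma~\ref{lem:normal} gives the stated limit. Its mean is zero and its third moment is $6/\sqrt{2\pi}$, so it is not normal.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hypotheses on $\wh V$ and $\wh I$ hold in probability. So we may fix a sequence of covariates and sampling groups along which they hold conditionally and the stratum shares converge to their probabilities. Let $\mathbb P$ be the resulting benchmark law. We leave the extra stratum as in the benchmark throughout. It is independent of the rest and contributes $O(N^{-1/2})$ to the scaled error, so we suppress it.

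Let stratum $x$ have $2G_x$ sampling groups. Let $\pi_x=\mu_x\otimes\mu_x$, with support $\mathcal O_x$. The \emph{type} of a unit is $(Y(1)-m_1(x),Y(0)-m_0(x))$. The \emph{record} of a pair consists of its treated residual and its control residual. Let $\mathbf n$ count the pairs with each record in each stratum.

Under $\mathbb P$, the vector $\mathbf n$ consists of independent multinomials with means $G_x\pi_x$. It has $d_0=\sum_x(|\mathcal O_x|-1)$ free coordinates. Given $\mathbf n$, all data sets with these counts are equally likely.

\emph{Step 1: a mixture of populations and designs.} Fix $A>0$ and let $J=\lfloor N^{2/3}\rfloor$. In each stratum, reserve $J$ disjoint sets of two sampling groups. All $2K$ units in such a set receive the same type, and the rule pairs its two sampled units. The record of this pair equals that type, and the pair contributes nothing to $B_n$ or $C_n$.

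Let $\mathbf u$ count the reserved sets by stratum and type. In each stratum, draw all coordinates $u_{x,o}$ but one independently and uniformly from the integers within $A\sqrt N$ of $J\pi_x(o)$. The last coordinate is determined by the total $J$. All coordinates are nonnegative for large $N$.

In each unreserved group of stratum $x$, independently draw $\xi_1,\dots,\xi_K$ iid from $\mu_x$. Give its $i$th unit the type $(\xi_i,\xi_{i+1})$, with $\xi_{K+1}=\xi_1$. The residual effects sum to zero in the group, and the sampled types are iid from $\pi_x$. Within the stratum, the rule pairs type $o$ with type $-o$ as often as possible and pairs the rest arbitrarily. Since $\pi_x$ is symmetric, only $O_p(\sqrt N)$ units are left over.

Finally, relabel both the population and the rule, using uniform random permutations of the groups within each stratum and of the units within each group. Call the resulting law $\mathbb Q$. It is a mixture of fixed populations and designs, each matched exactly on $\psi$ outside the extra stratum. The guarantees of Definition~\ref{def:valid} therefore hold under $\mathbb Q$.

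\emph{Step 2: variances.} By the law of large numbers, $V_s\convp E[\sigma_1^2+\sigma_0^2]=V_0/2$. A pair with types $(y,y')$ and $(-y,-y')$ has $(\bar Y_i-\bar Y_j)^2=(y+y')^2$, so $V_a\convp V_0$. By Lemma~\ref{lem:normal},
\begin{equation}\label{eq:error}
\mathcal E\equiv\sqrt N(\est-\sate)\Rightarrow\mathcal N(0,3V_0/2)\quad\text{under }\mathbb Q .
\end{equation}

\emph{Step 3: contiguity.} Write $\mathbf n=\mathbf u+\mathbf w$, where $\mathbf w$ counts the records of unreserved pairs. Then $\mathbf u$ is independent of $(\mathbf w,\mathcal E)$, and the law of $(\mathbf w,\mathcal E)$ does not depend on $A$. A pair with types $(y,y')$ and $(-y,-y')$ has record $(y,-y')$ or $(-y,y')$, with equal probability. By symmetry of $\mu_x$,
\[
w_{x,o}=(G_x-J)\pi_x(o)+O_p(\sqrt N).
\]
Hence $\mathbf n$ is within $O_p(\sqrt N)$ of its benchmark mean.

Relabeling leaves $(\mathbf u,\mathbf w,\mathcal E)$ unchanged, and it acts transitively on the data sets with given counts. So given $(\mathbf u,\mathbf w,\mathcal E)$, the data are uniform over the data sets with counts $\mathbf u+\mathbf w$. In particular, the likelihood ratio of the data under $\mathbb Q$ and $\mathbb P$ equals that of $\mathbf n$.

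Because $\mathbf u$ is uniform, each value of $\mathbf n$ has $\mathbb Q$-probability $\lesssim N^{-d_0/2}$. By Stirling's formula, for each $A'$ there is $c>0$ such that every value within $A'\sqrt N$ of the mean has $\mathbb P$-probability at least $cN^{-d_0/2}$. The likelihood ratio is therefore $O_p(1)$ under $\mathbb Q$. Events in the data whose $\mathbb P$-probability vanishes also have vanishing $\mathbb Q$-probability.

\emph{Step 4: part (a).} By Step 3, $\wh V\le\bar V+o_p(1)$ under $\mathbb Q$. By Step 2 and conservativeness, $\wh V\ge3V_0/2-o_p(1)$ under $\mathbb Q$.

\emph{Step 5: part (b).} Let $\mathbf w_0$ be a deterministic integer vector with the same stratum totals as $\mathbf w$ and with $\mathbf w-\mathbf w_0=O_p(\sqrt N)$. Given $(\mathbf w,\mathcal E)$, the total variation distance between the laws of $\mathbf u+\mathbf w$ and $\mathbf u+\mathbf w_0$ is at most
\[
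\min\big\{1,\ |\mathbf w-\mathbf w_0|_1/(A\sqrt N)\big\}.
\]
Its expectation is at most $\delta_A+o(1)$, where $\delta_A\to0$ as $A\to\infty$. By Step 3, the joint law of the data and $\mathcal E$ is within $\delta_A+o(1)$ of a law under which they are independent and $\mathcal E$ has the same marginal.

Fix $\ell'>\ell$. Coverage means that $\mathcal E\in\sqrt N(\est-\wh I)$. This interval is a function of the data, and by contiguity its length is at most $2\ell'$ with $\mathbb Q$-probability tending to one. Hence
\[
\mathbb Q(\sate\in\wh I)\le\sup_{b\in\mathbb R}\mathbb Q(|\mathcal E-b|\le\ell')+\delta_A+o(1).
\]
By \eqref{eq:error}, the supremum converges to $2\Phi(\ell'/\sqrt{3V_0/2})-1$. Use validity, then let $A\to\infty$ and $\ell'\downarrow\ell$.

\emph{Step 6: part (c).} For a fixed population, $B_n$ is a function of $T$. Modify the rule so that, when $|B_n|>\ell'$, it pairs unreserved units of \emph{equal} type as often as possible. On this event $V_a=o_p(1)$. A pair of equal types $o$ has record $o$, so the estimate for $\mathbf w$ in Step 3 still holds, and so does contiguity. By Lemma~\ref{lem:normal},
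\[
\mathbb Q(|\mathcal E|>\ell')\to P\Big(\max\{|W_{1/3}|,|W_1|\}>\ell'/\sqrt{3V_0/2}\Big).
\]
A centered interval of half-length at most $\ell'/\sqrt N$ misses the $\sate$ when $|\mathcal E|>\ell'$. Validity forces $\ell'\ge\kappa_\alpha\sqrt{3V_0/2}$.
\end{proof}

\subsection{Inference}

Let $e_i(d)$ be $Y_i(d)$ minus its average over all eligible units in the region of $i$. Put $t_i=e_i(1)-e_i(0)$, $\bar e_i=(e_i(1)+e_i(0))/2$, and $A_b=\sum_{i\in b}T_it_i$. Define the nonrandom quantities
\[
\Lambda=\frac1N\sum_bE[A_b^2],\qquad \bar V_0=\frac1n\sum_i(t_i^2+4\bar e_i^{\,2}).
\]
Since $t_i-\tau_i$ is constant on each sampling group, $V_s=N^{-1}\sum_b\var(A_b)\le\Lambda$.

\begin{lem}[Variance Bounds]\label{lem:sandwich}
Suppose $LR/N\to0$. Along any sequence of populations and designs, $\wh V_0=\bar V_0+o_p(1)$, and up to errors $o_p(1+\Lambda)$,
\begin{equation}\label{eq:sandwich}
\wh V_1-\wh S-64\chi\ \le\ V_a+\Lambda\ \le\ \wh V_1+\wh U+64\chi .
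\end{equation}
If $L=1$, then also $V_s\le\bar V_0$ and
\begin{equation}\label{eq:single}
V_a\le\min\{\bar V_0,\ 2(\bar V_0-V_s)\}+\wh\Delta_2+o_p(1).
\end{equation}
\end{lem}

\begin{proof}
Conditioning on $\F$ shows that $\wh m_r(d)$ is unbiased for the regional average, with variance $\lesssim1/N_r$. So $N^{-1}\sum_iT_i(\wh e_i-e_i(D_i))^2=O_p(R/N)$. The square root of each of $\wh V_0,\wh V_1,\wh U,\wh S$ is a seminorm of the residual vector. By Cauchy--Schwarz, replacing $\wh e_i$ by $e_i(D_i)$ changes each square root by $O_p(\sqrt{LR/N})$. We may therefore make this replacement, after which $H_i\wh e_i=t_i+H_i\bar e_i$.

Now $\wh V_0$ has mean $\bar V_0$ and variance $\lesssim1/N$. Given $\F$, the statistics $\wh U$ and $\wh S$ are sums over independent pairs. Averaging over the two assignments of each pair gives
\begin{align}
\wh U&=\frac1N\sum_{\text{split}}\Big[2(\bar e_i-\bar e_j)^2+\tfrac12(t_i+t_j)^2\Big]+o_p(1),\label{eq:U}\\
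\wh S&=\frac1N\sum_{\text{split}}\Big[2(\bar e_i+\bar e_j)^2+\tfrac12(t_i-t_j)^2\Big]+o_p(1).\label{eq:S}
\end{align}

The $A_b$ are independent. If block $b$ has $N_b$ groups, then $A_b$ is a sum of $N_b$ independent bounded terms, so $\var(A_b^2)\lesssim N_b(EA_b)^2+N_b^2$. Hence $N^{-1}\sum_bA_b^2$ has mean $\Lambda$ and variance $\lesssim(1+\Lambda)L/N$.

Let $\zeta$ be the vector of fair signs that assign treatment in the pairs. Then $N\wh V_1=|\mathbf A+M\zeta|^2$, where $\mathbf A=(A_b)_b$ and $M$ is an $\F$-measurable matrix with bounded entries. It has at most two nonzero entries per column and $L$ per row. Thus $\|M\|_{\rm op}^2\lesssim L$ and $\|M\|_F^2\lesssim N$, and
\[
\var(N\wh V_1\mid\F)\le4|M'\mathbf A|^2+2\|M'M\|_F^2\lesssim L(|\mathbf A|^2+N).
\]
The conditional mean is $|\mathbf A|^2+\|M\|_F^2$. An unsplit pair contributes $4(\bar e_i-\bar e_j)^2$ to $\|M\|_F^2$, and a split pair contributes $4(\bar e_i^{\,2}+\bar e_j^{\,2})$. With $\tilde V_a=(4/N)\sum_{\text{pairs}}(\bar e_i-\bar e_j)^2$, we obtain
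\begin{equation}\label{eq:V1}
\wh V_1=\Lambda+\tilde V_a+\frac8N\sum_{\text{split}}\bar e_i\bar e_j+o_p(1+\Lambda).
\end{equation}
Only pairs joining two regions contribute to $V_a-\tilde V_a$, and $|\bar e_i|\le2$, so $|V_a-\tilde V_a|\le64\chi$. Since $-2(x-y)^2\le8xy\le2(x+y)^2$, equations \eqref{eq:U}--\eqref{eq:V1} give \eqref{eq:sandwich}.

If $L=1$, then $V_s\le\Lambda=n^{-1}\sum_it_i^2\le\bar V_0$. Every pair is split, so $\wh U+\wh S=\wh V_0$. By \eqref{eq:U},
\[
\tilde V_a\le2\wh U+o_p(1)=\bar V_0+\wh U-\wh S+o_p(1).
\]
Also $\tilde V_a\le(8/N)\sum_iT_i\bar e_i^{\,2}=2(\bar V_0-\Lambda)+o_p(1)$. These two bounds give \eqref{eq:single}.
\end{proof}

\begin{lem}[Least Favorable Variances]\label{lem:brownian}
Let $\ell\ge2.8$ and $r(t)=\min\{2,4-2t\}$. On $[0,2]$, the function $\Psi(t)=P(|W_t|\le\ell,\ |W_{t+r(t)}|\le\ell)$ is minimized at $t=1$.
\end{lem}

\begin{proof}
Let $\phi$ be the $\mathcal N(0,t)$ density and $g(x)=P(|x+W_{r(t)}|\le\ell)$. Then $\Psi(t)=2\int_0^\ell\phi g$. For $t\le1$, the function $g(x)\one\{|x|\le\ell\}$ does not depend on $t$ and is nonincreasing in $|x|$. So $\Psi$ is nonincreasing on $[0,1]$.

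For $1<t<2$, the heat equation and integration by parts give
\[
\Psi'(t)=\int_0^\ell(\phi''g-2\phi g'')=\phi'(\ell)g(\ell)-2\phi(\ell)g'(\ell)+\int_0^\ell\phi'g' .
\]
Both $\phi'$ and $g'$ are nonpositive on $[0,\ell]$, and $|\phi'|$ decreases on $[\sqrt t,\ell]$. So the last integral is at least $|\phi'(\ell)|\{g(\sqrt t)-g(\ell)\}$. Since $g(\ell)\le1/2$ and $|\phi'(\ell)|\le\ell\phi(\ell)$,
\[
\Psi'(t)\ge\phi(\ell)\Big[2|g'(\ell)|-\ell\{1-g(\sqrt t)\}\Big].
\]
As $r(t)\le2$, we have $2|g'(\ell)|\ge\pi^{-1/2}(1-e^{-\ell^2})>0.56$. We also have
\[
\ell\{1-g(\sqrt t)\}\le\ell\,\Phi\big(1-\ell/\sqrt2\big)+\ell\,\Phi\big(-(\ell+1)/\sqrt2\big).
\]
By Mills' inequality the right side decreases for $\ell\ge2.8$, and at $2.8$ it is below $0.48$. Hence $\Psi'>0$ on $(1,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Take any sequence of populations and designs. By passing to subsequences, we may assume that $\Lambda$ is bounded or tends to infinity. In the second case, \eqref{eq:V1} gives $\wh V_1\convp\infty$, while $\wh V_0$, $V_s$ and $V_a$ are bounded. The claims for $\wh V$ and $\wh I_1$ are then immediate, and this case cannot occur when $L=1$. So suppose $\Lambda$ is bounded. Conservativeness follows from \eqref{eq:sandwich} and $V_s\le\Lambda$.

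For the intervals, we will find $V_s^*,V_a^*\ge0$ with
\begin{equation}\label{eq:star}
|V_s-V_s^*|+|V_a-V_a^*|\le\wh\Delta_j+o_p(1).
\end{equation}
Recall that $|\sqrt x-\sqrt y|^2\le|x-y|$ and $P(Z_1^2+Z_2^2>2\log(1/\beta))=\beta$. By Lemma~\ref{lem:normal} and Cauchy--Schwarz, outside an event of probability $\beta$,
\[
\sqrt N|\est-\sate|\le\big|\sqrt{V_s^*}Z_1+\sqrt{V_a^*}Z_2\big|+\big(2\log(1/\beta)\wh\Delta_j\big)^{1/2}+o_p(1).
\]
The additive $\beta$ in $\wh\ell_j$ absorbs all $o_p(1)$ terms. So it remains to show that the first term on the right exceeds $z_{\alpha-\beta}\bar V_0^{1/2}$ (for $j=1$) or $\kappa_{\alpha-\beta}(3\bar V_0/2)^{1/2}$ (for $j=2$) with probability at most $\alpha-\beta$.

For $j=1$, take $V_s^*=\min\{V_s,\bar V_0\}$ and $V_a^*=(\bar V_0-\Lambda)_+$. These are nonrandom, and their sum is at most $\bar V_0$, which gives the probability bound. Whether or not $\Lambda\le\bar V_0$, the left side of \eqref{eq:star} is at most $|V_a+\Lambda-\bar V_0|$. So \eqref{eq:star} follows from \eqref{eq:sandwich}.

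For $j=2$, let $V_+=\min\{\bar V_0,2(\bar V_0-V_s)\}$. Take $V_s^*=V_s$ and $V_a^*=\min\{V_a,V_+\}$, so that \eqref{eq:star} follows from \eqref{eq:single}. By convexity,
\[
\big|\sqrt{V_s}Z_1+\sqrt{V_a^*}Z_2\big|\le\max\big\{|\sqrt{V_s}Z_1|,\ |\sqrt{V_s}Z_1+\sqrt{V_+}Z_2|\big\}.
\]
If $\bar V_0=0$, this is zero. Otherwise the right side is distributed as $(\bar V_0/2)^{1/2}\max\{|W_t|,|W_{t+r(t)}|\}$, with $t=2V_s/\bar V_0\in[0,2]$. Apply Lemma~\ref{lem:brownian} with $\ell=\sqrt3\,\kappa_{\alpha-\beta}\ge\sqrt3\,z_{0.1}>2.8$. By Brownian scaling, $\Psi(1)=1-(\alpha-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
(a) Here $\chi=O(1/N)$, and the regional means converge to $m_d(x)$. The two true residuals in a pair are conditionally independent with mean zero. By the law of large numbers, $\wh U$ and $\wh S$ both converge to $V_0/2$. Since $\wh V_1=\wh V_0=\wh U+\wh S$, the claims follow.

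(b) Let $h=n^{-1/(v+1)}$. Blocks have side of order $h\log n$, regions have side of order $h\log^2n$, and $L$ is of order $h^{-1}$ up to logarithmic factors. Since the density is bounded, Chernoff's bound shows that no block is subdivided, with probability tending to one.

By Markov's inequality, $O_p(N/\log n)$ sampling groups and pairs have diameter above $h\sqrt{\log n}$. A split pair that involves none of these has a member within $3h\sqrt{\log n}$ of a block boundary. There are $O_p(N/\sqrt{\log n})$ such units. Hence $\wh U,\wh S,\chi\convp0$. By Lemma~\ref{lem:sandwich}, it suffices to show that $\bar V_0\convp V_0$ and $V_a+\Lambda\convp V_0$.

The sampling groups, the pairs and the regions all have $F=o_p(1)$. The same is then true with $\psi_i$ replaced by $m_d(\psi_i)$. As in Cytrynbaum (2026), this holds because it is true for Lipschitz functions, these are dense in $L^2$, and centering within groups is a contraction. Given the covariates, $T$ and all groups, the outcome residuals are independent across units and bounded. Chebyshev's inequality gives
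\[
\bar V_0\convp V_0,\qquad V_s\convp(1-1/K)E[\var(\tau\mid\psi)],\qquad V_a\convp4E[\var(\bar Y\mid\psi)].
\]

It remains to treat $\Lambda-V_s=(NK^2)^{-1}\sum_b(\sum_{i\in b}t_i)^2$, which is a squared seminorm of $(t_i)$. Write $\tau_i=c_i+\varepsilon_i$, with $c_i=m_1(\psi_i)-m_0(\psi_i)$. For $i$ in region $r$, we have $t_i=\varepsilon_i-\bar\varepsilon_r+(c_i-\bar c_r)$. We take the three terms in turn.

For $(\varepsilon_i)$, the squared seminorm has conditional mean converging to $K^{-1}E[\var(\tau\mid\psi)]$ and conditional variance $\lesssim L/N$. For $(\bar\varepsilon_r)$, it is $O_p(LR/N)$. For the last term, Cauchy--Schwarz, H\"older continuity and Jensen's inequality bound it by a constant times
\[
\frac Ln\sum_r\sum_{i\in r}(c_i-\bar c_r)^2=O_p\big(L(h\log^2n)^{2\eta}\big),
\]
which is $o_p(1)$ because $\eta>1/2$. Therefore $V_a+\Lambda\convp E[4\var(\bar Y\mid\psi)+\var(\tau\mid\psi)]=V_0$.
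\end{proof}

\subsection{General Propensities}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call an arm a \emph{singleton} if it has one unit per group. Let $e_i(d)$ be $Y_i(d)$ minus a centering value that is constant within each assignment group, and let $t_i=e_i(1)-e_i(0)$. Define
\[
Q=\frac1N\sum_gE\Big[\Big(\sum_{i\in g}H_ie_i(D_i)\Big)^2\Bigm|\F\Big],\qquad Q_{dd'}=\frac1N\sum_g\sum_{i\ne j\in g}e_i(d)e_j(d'),
\]
where the sums are over assignment groups. The inner sum in $Q$ has conditional mean $\sum_{i\in g}t_i$. Hence
\begin{equation}\label{eq:general}
V_a+\frac1N\sum_iT_it_i^2=Q-Q_{11}+2Q_{10}-Q_{00}.
\end{equation}

\emph{Upper bound.} Use one region per covariate value, and center at regional averages. If more than $\sqrt N$ assignment groups meet several regions, report $+\infty$. Otherwise discard those groups, which changes all the averages by $o(1)$. As in the case $L=1$ of Lemma~\ref{lem:sandwich}, the left side of \eqref{eq:general} is at least $V_a+V_s-o_p(1)$.

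The terms $Q$ and $Q_{10}$, and $Q_{dd}$ for an arm that is not a singleton, involve only products that are observed with probability bounded below. By Chebyshev's inequality given $\F$, their Horvitz--Thompson estimates are uniformly consistent. Estimating the regional averages adds $o_p(1)$.

For a singleton arm $d$, let $\nu_{rd}$ be the empirical law of $Y_i(d)$ among the $N_r'$ retained sampled units of region $r$. A random group of this region, listed in random order, gives a coupling of $k$ copies of $\nu_{rd}$. By the definition of $\gamma_k$,
\[
-Q_{dd}\le\sum_r\frac{N_r'}N\gamma_k(\nu_{rd}).
\]
Gluing couplings shows that $\gamma_k$ is Lipschitz in Wasserstein distance on laws on $[-1,1]$. At each point, the empirical distribution function of the observed arm-$d$ outcomes is conditionally unbiased for that of $\nu_{rd}$, with variance $\lesssim1/N_r'$. Substituting it therefore estimates this bound uniformly consistently. Inserting all these estimates in \eqref{eq:general} gives a conservative estimator. In the benchmark, $Q\convp V_0$, each $Q_{dd'}\convp0$, and $\gamma_k(\nu_{xd})\convp\gamma_k(\mu_x)$. So its limit is $V^\sharp$.

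\emph{Lower bound.} Use the population from Step 1 of the proof of Theorem~\ref{thm:lower}, with no reserved groups. Let $\lambda_{xd}$ be an exchangeable minimizing coupling for $\gamma_k(\mu_x)$ if arm $d$ is a singleton, and let it be $\mu_x^{\otimes k}$ otherwise. Then $\lambda_x=\lambda_{x1}\otimes\lambda_{x0}$ is a law on $k$-tuples of types with marginals $\pi_x$.

Fix $\epsilon\in(0,1)$. In each stratum, the rule forms a fraction $\epsilon$ of the groups at random. It arranges the other units so that the counts of $k$-tuples of types are within $O_p(\sqrt N)$ of those prescribed by $\lambda_x$. To do so, scale down the prescribed counts by the largest relative shortfall of any type, which is $O_p(N^{-1/2})$. Then round down and group the leftovers arbitrarily. Relabel at random as before.

The record of a group is now its multiset of treated residuals together with its multiset of control residuals. A singleton arm reveals only one coordinate, so the record has the benchmark law under $\lambda_x$. Hence the record counts are within $O_p(\sqrt N)$ of their benchmark mean. The randomly formed groups add an independent multinomial vector. So each value of the counts has probability $\lesssim N^{-d_0/2}$, where $d_0$ is the number of free coordinates. Contiguity follows as in Step 3.

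Apply \eqref{eq:general} with centering at $m_d(x)$. Residual effects sum to zero in each sampling group, so the left side is $V_a+V_s+o_p(1)$. Also $Q\convp V_0$ and $Q_{10}\convp0$. Finally, $Q_{dd}$ converges to $-(1-\epsilon)E[\gamma_k(\mu_\psi)]$ for a singleton arm and to zero otherwise. Argue as in Step 4 and let $\epsilon\downarrow0$.
\end{proof}

\end{document}
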